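\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\Mb}{\overline{\mathcal M}}
\newcommand{\Popt}{\mathcal P}
\newcommand{\Idle}{\mathcal O}
\newcommand{\Good}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\kany}{\kappa_{\mathrm{any}}}
\newcommand{\snap}{\operatorname{snap}}

\title{Pure Exploration to Second Order:\\ The Exact Price of Anytime Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
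\maketitle

\begin{abstract}
We study fixed-confidence pure exploration in Gaussian linear bandits. The value of a game between an experimenter and a skeptic gives the leading term $T^*\log(1/\delta)$ of the sample complexity. This term is attained by anytime sampling rules, which never consult the confidence level $\delta$. We determine the next term, of order $\sqrt{\log(1/\delta)}$, and show that at this order anytime rules can be strictly suboptimal. The results hold at every instance of best-arm, best-$k$ and thresholding problems, including instances with nonunique equilibria. When $\delta$ is known, the rescaled stopping time has a stochastically smallest limit law: the maximum of a Gaussian process over the skeptic's optimal mixed strategies. For anytime rules, the best constant in the expected stopping time is the value of a singular control problem, whose controls are arms that no optimal allocation uses. Each bound is attained by one algorithm at all instances. The two constants agree if and only if deleting these idle arms leaves the directional derivatives of $T^*$ unchanged. For a family of four-armed instances in the plane, we compute both constants and find that their ratio is unbounded.
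\end{abstract}

\section{Introduction}

Many adaptive experiments are run to answer a single question: which treatment is best, which $k$ are best, or which exceed a threshold. The experimenter samples until the question can be answered with error probability at most $\delta$. Write $L=\log(1/\delta)$. A theory that begins with \citet{chernoff} and continues with \citet{gk} shows that the best expected sample size is $T^*L+o(L)$, where
\begin{equation}\label{eq:game}
\frac1{T^*}=F^*\triangleq\max_{p\in\Delta_K}\ \min_{\mu\in\Delta_{\X}}\ \sum_{x\in\X}\mu_xD(p,x).
\end{equation}
In this game, the experimenter chooses an allocation $p$ over $K$ arms. A skeptic chooses a distribution $\mu$ over scenarios $x$ under which the answer would be wrong. The payoff $D(p,x)$ is the rate at which $p$ gathers evidence against $x$.

\citet{lqy} placed the mixed strategy $\mu$ at the center of algorithm design with Frank--Wolfe Self-Play (FWSP). They also showed that equilibria in linear bandits can be irregular: they need not be unique, and they can leave arms unsampled. Their learning algorithm shares a feature with Track-and-Stop, top-two methods and other game-based procedures. Its sampling rule is \emph{anytime}, meaning that it does not depend on $\delta$. The confidence level is needed only to decide when to stop.

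To first order, the restriction to anytime rules costs nothing, and irregular equilibria only complicate the proofs. The evidence, however, fluctuates on the scale $\sqrt L$, which is comparable to $L$ at customary confidence levels. What is the best possible performance on that scale, and can a rule that ignores $\delta$ achieve it? Our answer is:
\begin{center}
\emph{The skeptic's optimal mixed strategies determine the second-order term,\\ and the unsampled arms determine whether an anytime rule can attain it.}
\end{center}
The mechanism is as follows. Noise makes the evidence against some scenarios lag behind the rest. When the skeptic has several optimal strategies, the arms of an optimal allocation may be unable to remove the lag. An otherwise inefficient arm may be able to. An experimenter who knows $\delta$ pulls that arm shortly before stopping. An anytime rule must be ready to stop at all times, so it also pays for corrections that later noise undoes.

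\subsection{Contributions}

\paragraph{The optimal law of the stopping time.}
Theorem~\ref{thm:aware} identifies the stochastically smallest limit of $(\tau-T^*L)/\sqrt L$, where $\tau$ is the stopping time. One algorithm attains this law at every instance. Hence the optimal expected sample size is
\[
T^*L+(T^*)^{3/2}\kappa\sqrt L+o(\sqrt L),
\]
where $\kappa$ is a Gaussian width of the skeptic's optimal set. We assume neither uniqueness of the equilibrium nor differentiability of $T^*$.

\paragraph{The optimal constant for anytime rules.}
Theorem~\ref{thm:anytime} shows that, for anytime rules, $\kappa$ is replaced by the value $\kany$ of a Brownian control problem with irreversible controls. The lower bound allows any valid stopping rule. One anytime rule matches it at every instance.

\paragraph{When confidence levels matter.}
Theorem~\ref{thm:dichotomy} gives a necessary and sufficient condition for $\kany=\kappa$. The condition holds wherever $T^*$ is differentiable, and thus at almost every instance. Where it fails, every anytime rule is second-order suboptimal, including the learning version of FWSP.

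\paragraph{A solvable case study.}
Section~\ref{sec:case} gives a best-arm problem with four arms in $\R^2$. Up to $o(\sqrt L)$ and rounding of the constants, its optimal cost is $18L+4.15\sqrt L$ when $\delta$ is known and $18L+13.09\sqrt L$ for anytime rules. Moving two of the arms makes the ratio of the second-order constants arbitrarily large.

\subsection{Related Work}

First-order optimal anytime rules for linear bandits were given by \citet{jp}, \citet{dmsv} and \citet{wtp}. \citet{ds} identify the first-order constant in very general models. For a top-two rule in Bernoulli bandits, \citet{nd} bound the remainder beyond that rule's leading term by $O(\sqrt{L\log L})$. Convergence of deterministic Frank--Wolfe dynamics for monotone problems is studied by \citet{hough} and \citet{harks}. These results do not determine the optimal $\sqrt L$ term.

Second-order results are available in simpler testing problems. Without a choice of arms, \citet{dtv} found a $\sqrt L$ term, given by an expected Gaussian maximum, when several alternatives are equally close. \citet{lt} and \citet{plt} obtain Gaussian second-order terms under a constraint on a quantile of the stopping time, and \citet{ls} study sequential multiple testing. \citet{keener} and \citet{ll} treat second-order efficiency of sequential designs with finitely many states of nature. In coding with feedback, \citet{wsa} improve the second-order term by switching between optimal input distributions. Lemma~\ref{lem:structure}(i) rules out the analogous gain in our setting.

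Our control problem is a scale-invariant relative of the monotone follower problem \citep{bsw,karatzas}. The distinction between free and irreversible adjustments parallels that between basic and nonbasic activities in processing networks \citep{harrison}. Our estimator of the equilibrium structure uses the idea of Hodges' estimator. To our knowledge, the exact constant for anytime sampling and its separation from $\kappa$ are new.

\paragraph{Notation.}
We write $\Delta_K$ and $\Delta_\X$ for probability simplices, $\|\cdot\|$ for the Euclidean norm, and $\|v\|_V^2=v^\top Vv$. Inequalities, maxima and minima of vectors are coordinatewise. The constant $C$ may change from line to line. It and the constants in $O(\cdot)$ depend only on the problem and the true instance.

\paragraph{Organization.}
Section~\ref{sec:case} presents the case study and Section~\ref{sec:formulation} the model. Section~\ref{sec:algorithm} introduces the control problem and the algorithms. Section~\ref{sec:analysis} states and proves the main theorems. Proofs of supporting results are in Section~\ref{sec:proofs}.

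\section{A Case Study on Linear Bandits}\label{sec:case}

Consider best-arm identification with unit variances, $\theta=(1,0)$, and arms
\begin{equation}\label{eq:example}
a_1=(1,0),\quad a_2=(0,1),\quad a_3=(1-\epsilon,-2\epsilon),\quad a_4=(1-\epsilon,2\epsilon),\qquad 0<\epsilon<2/5 .
\end{equation}
Arm 1 is best, and scenario $x\in\{2,3,4\}$ says that arm $x$ beats it. With $V_p=\sum_ip_ia_ia_i^\top$, the payoff is $D(p,x)=((a_1-a_x)^\top\theta)^2/(2\|a_1-a_x\|^2_{V_p^{-1}})$. Set
\[
\rho=\frac{2-5\epsilon}{4(1-\epsilon)}\in(0,\tfrac12),\qquad \nu=\frac{2\epsilon(1-\epsilon)}9 .
\]

\begin{example}[A continuum of optimal strategies for the skeptic]\label{ex:one}
At $p=(1/3,2/3,0,0)$ we have $D(p,3)=D(p,4)=1/18$ and $D(p,2)=1/9$. Let the skeptic put weights $(1+s)/2$ and $(1-s)/2$ on scenarios 3 and 4. The gradient of the mixed payoff with respect to $p$ is then
\[
\bigl(\tfrac1{18},\ \tfrac1{18},\ \tfrac1{18}-\nu(\rho+s),\ \tfrac1{18}-\nu(\rho-s)\bigr).
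\]
The pair is an equilibrium exactly when $|s|\le\rho$. Thus $T^*=18$, and no optimal allocation uses arm 3 or arm 4. If these two arms could not be pulled, $T^*$ would still be $18$, but the skeptic's optimal set would grow to $|s|\le1$.
\end{example}

\begin{example}[Unused arms can remove a lag]
Arms 1 and 2 are equally informative about scenarios 3 and 4, so they cannot help one catch up with the other. Suppose that the evidence against one scenario is $z$ below the average of the two. Pulling arm 3 or arm 4 a total of $z/\nu$ times equalizes the evidence and lowers the average by only $\rho z$, relative to efficient sampling. If the lag later changes sign, the other arm is needed and the cost is paid again.
\end{example}

\begin{proposition}[Exact constants]\label{prop:example}
Let $\gamma$ be standard normal, and let $y_\rho>0$ solve $(1-\rho)\E|\gamma+y_\rho|=\E|\gamma|$. For \eqref{eq:example}, the least value of $\limsup_{\delta\to0}(\E\tau-18L)/\sqrt L$ over $\delta$-correct algorithms is
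\[
12\sqrt3\,\rho\sqrt{2/\pi}\quad\text{in general},\qquad
12\sqrt3\,(1-\rho)\,y_\rho\quad\text{for anytime sampling rules}.
\]
The ratio of the second constant to the first is asymptotic to $\sqrt{\pi/\rho}$ as $\rho\to0$.
\end{proposition}

For $\epsilon=1/4$ we have $\rho=1/4$ and $y_\rho\approx0.840$, and the constants are about $4.15$ and $13.09$. In the limiting problem, the optimal anytime control lets the lag grow to $y_\rho$ standard deviations before correcting it.

\section{Problem Formulation}\label{sec:formulation}

The arms $a_1,\dots,a_K$ span $\R^d$. A pull of arm $i$ returns an independent $\mathcal N(a_i^\top\theta,1)$ reward. Known unequal variances can be absorbed into the $a_i$. The question has a finite set $\mathcal A$ of answers.

\begin{assumption}\label{as:poly}
Each answer $I$ is correct on an open polyhedron $\Theta_I=\{\vartheta:c_x^\top\vartheta>b_x\text{ for all }x\in\X_I\}$, where $\X_I$ is finite and nonempty and $c_x\ne0$. These polyhedra are disjoint, and their union $\Theta$ is dense in $\R^d$.
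\end{assumption}

For $p\in\R^K_{\ge0}$ and $\vartheta\in\R^d$, define
\[
D(p,x;\vartheta)=\inf\bigl\{\tfrac12\|u\|_{V_p}^2:\ c_x^\top(\vartheta-u)\le b_x\bigr\}.
\]
Fix the true instance $\theta\in\Theta_I$. Write $\X=\X_I$, $m_x=c_x^\top\theta-b_x>0$ and $D(p,x)=D(p,x;\theta)$. This function of $p$ is concave and homogeneous of degree one. Where $V_p$ is invertible it is smooth, the minimizer $u_x(p)$ is unique, and
\begin{equation}\label{eq:D}
D(p,x)=\frac{m_x^2}{2\|c_x\|^2_{V_p^{-1}}},\qquad
u_x(p)=\frac{2D(p,x)}{m_x}V_p^{-1}c_x,\qquad
\partial_iD(p,x)=\tfrac12(a_i^\top u_x(p))^2 .
\end{equation}
By the minimax theorem, the equilibria of \eqref{eq:game} form a nonempty product $\Popt\times\M$ of compact convex sets.

\begin{assumption}\label{as:inv}
For every $\theta\in\Theta$ and $p\in\Popt$, the matrix $V_p$ is invertible.
\end{assumption}

Both assumptions hold for best-arm identification, best-$k$ identification and ranking of distinct arms, and for thresholding. Indeed, $F^*>0$ forces the range of $V_p$ to contain every $c_x$. In these problems the $c_x$, together with any one arm, span $\R^d$. We impose both assumptions throughout.

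An algorithm has a sampling rule, a stopping time $\tau$ and a final answer, all possibly randomized. It is \emph{$\delta$-correct} if, at every instance in $\Theta$, it stops with a wrong answer with probability at most $\delta$. A family of algorithms indexed by $\delta$ is \emph{anytime} if all its members use the same sampling rule. We let sampling continue after $\tau$, and we study
\[
Y_\delta\triangleq\frac{F^*\tau-L}{\sqrt n},\qquad n\triangleq T^*L,\qquad\text{so that}\qquad \tau=T^*L+(T^*)^{3/2}\,Y_\delta\sqrt L .
\]

\paragraph{The equilibrium set.}
Call a scenario \emph{essential} if some $\mu\in\M$ gives it positive weight, and let $\X_0$ be the set of essential scenarios. For $p\in\Popt$, let $U$ and $G$ be the matrices with columns $u_x(p)$ and $G_x=\nabla D(p,x)$, $x\in\X_0$. Put
\[
\Sigma=U^\top V_pU,\qquad r(\mu)=F^*\one-G\mu .
\]
Thus $r_i(\mu)$ is the evidence lost against $\mu$ by pulling arm $i$. Call arm $i$ \emph{idle} if $r_i(\mu)>0$ for some $\mu\in\M$, and \emph{working} otherwise. Let $\Idle$ be the set of idle arms, and let
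\[
\Mb=\{\mu\in\Delta_{\X_0}:\ r_i(\mu)=0\text{ for all }i\notin\Idle\}.
\]
Let $\overline T(\cdot)$ be the counterpart of $T^*(\cdot)$ when only the working arms of $\theta$ may be pulled.

\begin{lemma}[Structure of the equilibria]\label{lem:structure}
\leavevmode
\begin{itemize}
\item[(i)] The matrices $U$, $V_pU$, $G$ and $\Sigma$ do not depend on $p\in\Popt$.
\item[(ii)] $\M=\{\mu\in\Delta_{\X_0}:r(\mu)\ge0\}$, and every $p\in\Popt$ vanishes on $\Idle$. Some $\mu^\circ\in\M$ has $r_i(\mu^\circ)>0$ for all $i\in\Idle$. The polytopes $\M\subseteq\Mb$ have the same affine hull.
\item[(iii)] For each $p\in\Popt$ there is $q\in\Delta_K$ whose support is the set of working arms, with the following property. If $D(p,x)=F^*$, then $q^\top\nabla D(p,x)$ equals $F^*$ for $x\in\X_0$ and exceeds $F^*$ for $x\notin\X_0$.
\item[(iv)] $T^*$ is locally Lipschitz on $\Theta$, with directional derivatives
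\[
(T^*)'(\theta;h)=(T^*)^2\max_{\mu\in\M}\bigl(-\mu^\top U^\top V_ph\bigr).
\]
The same formula with $\Mb$ in place of $\M$ gives $\overline T{}'(\theta;h)$.
\end{itemize}
\end{lemma}

Let $\Pi$ be the orthogonal projection of $\R^{\X_0}$ onto the span of $\M-\M$.

\paragraph{The noise.}
We realize the rewards of arm $i$ as the unit increments of $X_i(v)=v\,a_i^\top\theta+W_i(v)$, where the $W_i$ are independent standard Brownian motions. By simulating Brownian bridges, an algorithm that has pulled arm $i$ a total of $N_i$ times may be assumed to know $X_i$ on $[0,N_i]$. For a count vector $N$, put $S(N)=\sum_ia_iW_i(N_i)$. If $N\ge\one$, the least-squares estimate is $\hat\theta(N)=\theta+V_N^{-1}S(N)$. With $N(t)$ the counts after $t$ pulls, define
\[
Z_t=U^\top S(N(t)),\qquad Q_t=U^\top V_{N(t)}U .
\]
Then $Z_t$ is a martingale with conditionally Gaussian increments and predictable covariance $Q_t$. In particular, for each vector $\lambda$,
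\begin{equation}\label{eq:mart}
\exp\bigl(\mathrm i\lambda^\top Z_t+\tfrac12\lambda^\top Q_t\lambda\bigr)\quad\text{is a martingale.}
\end{equation}

\section{Optimal Sampling in Continuous and Discrete Time}\label{sec:algorithm}

\subsection{The Continuous-Time Problem}

For noise $z\in\R^{\X_0}$ and idle pulls $\xi\in\R^{\Idle}_{\ge0}$, define
\[
f(z,\xi)=\max_{\mu\in\Mb}\Bigl\{\sum_{i\in\Idle}r_i(\mu)\xi_i-\mu^\top z\Bigr\},\qquad
g(z)=\max_{\mu\in\M}(-\mu^\top z).
\]
If the second argument of $f$ lies in $\R^K$, we use its idle coordinates. Both functions are convex, Lipschitz and homogeneous of degree one. The next lemma says that $f$ is the shortfall in evidence after the working arms are rebalanced. The shortfall is $g$ if the idle pulls can be chosen freely as well.

\begin{lemma}[The shortfall]\label{lem:f}
\leavevmode
\begin{itemize}
\item[(i)] The function $f^\circ(z,\xi)\triangleq f(z,\xi)+(\mu^\circ)^\top z$ depends on $z$ only through $\Pi z$, and $f^\circ(z,\xi)\ge\|\xi\|/C$.
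\item[(ii)] $\min_{\xi\ge0}f(z,\xi)=g(z)$, and a minimizer has $\|\xi\|\le C\|z\|$.
\item[(iii)] The maximum of $\min_{x\in\X_0}(v^\top G_x+z_x)$ over $v\in\R^K$ with $\one^\top v=0$ and $v_\Idle=\xi$ is $-f(z,\xi)$. Some maximizer has $\|v\|\le C(\|z\|+\|\xi\|)$.
\end{itemize}
\end{lemma}

\begin{definition}\label{def:kappa}
Let $B$ be a Brownian motion in $\R^{\X_0}$ with covariance $\Sigma$, with respect to some filtration. A \emph{control} is an adapted nondecreasing process $\xi(t)\in\R^\Idle_{\ge0}$, $t>0$. Define
\[
\kappa=\E g(B(1)),\qquad
\kany=\inf_{\xi}\ \sup_{t>0}\ \frac{\E f(B(t),\xi(t))}{\sqrt t},
\]
where the infimum runs over all such filtrations and controls.
\end{definition}

Symmetry of $B(1)$, Lemma~\ref{lem:f}(ii) and the zero control give $0\le\kappa\le\kany\le\E f(B(1),0)$. Since $B$ is centered, we may replace $f$ by $f^\circ$ in the definition.

\subsection{The Discrete-Time Algorithm}

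The algorithm does not know the objects above, and they can be discontinuous in $\theta$. Collect in one vector $\Psi(\theta)$ the answer $I$, the sets $\X_0$ and $\Idle$, a choice of $p\in\Popt$ with its support, choices of $q$ and $\mu^\circ$, the quantities $F^*,U,G,\Sigma$, and the vertices of $\Mb$ in lexicographic order. Discrete entries are coded by integers, and lists are padded with zeros. All entries are defined by quantified polynomial inequalities, so the choices can be made with $\Psi$ semialgebraic (Appendix~\ref{app}). From now on, $p$, $q$ and $\mu^\circ$ denote these choices. A tilde marks an object computed at an instance $\tilde\theta$, and $\tilde V=V_{\tilde p}$.

\begin{lemma}[Estimating the structure]\label{lem:snap}
There is a Borel map $\snap:\R^d\times(0,\infty)\to\Theta$ with countable range and the following property. For each $\theta\in\Theta$ and all sufficiently small $\eta$, if $\|\vartheta-\theta\|<\eta$, then $\tilde\theta=\snap(\vartheta,\eta)$ satisfies:
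\begin{itemize}
\item[(i)] $\|\Psi(\tilde\theta)-\Psi(\theta)\|\le C\eta$, and the discrete entries agree;
\item[(ii)] $\tilde\Pi\tilde U^\top\tilde V(\theta-\tilde\theta)=\tilde\Pi\tilde U^\top\tilde Ve$ for some $e\in\R^d$ with $\|e\|\le C\eta^2$.
\end{itemize}
\end{lemma}

Part (ii) makes adaptation possible. The component of the noise that matters for control can be observed almost without bias, although $\theta$ is unknown.

\begin{lemma}[Implementable controls]\label{lem:control}
Let $\alpha$ be uniform on $[0.51,0.55]$ and independent of $\tilde B$. For each $\tilde\theta\in\Theta$ and $k\ge1$, there are Borel functions $\xi^{\tilde\theta,k}(s)$ of $\alpha$ and the path $\tilde\Pi\tilde B|_{[0,s]}$, for $s=0,1,\dots$, that are nondecreasing in $s$, have coordinates in $[0,s^{0.55}]$, and satisfy
\[
\E\|\xi^{\tilde\theta,k}(s)\|\le C\sqrt s,\qquad
\E\tilde f^\circ\bigl(\tilde B(s),\xi^{\tilde\theta,k}(s)\bigr)\le\Bigl(\kany(\tilde\theta)+\frac1k+\frac C{\log(s+2)}\Bigr)\sqrt s .
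\]
Here $C$ is uniform over $\tilde\theta$ with $\Psi(\tilde\theta)$ near $\Psi(\theta)$. Moreover, $\limsup\kany(\tilde\theta)\le\kany(\theta)$ as $\Psi(\tilde\theta)\to\Psi(\theta)$.
\end{lemma}

Algorithm~\ref{alg} repeatedly solves the estimated game with the counts of the idle arms held at a budget $\zeta_j$. A small shift from $\tilde p$ toward $\tilde q$ keeps every working arm available for rebalancing.

\begin{algorithm}[ht]
\caption{Rebalancing with an idle budget}\label{alg}
Let $t_j=j^{10}$. Pull each arm once, and set $N_1=\one$ and $\zeta_1=0$. For batch $j=2,3,\dots$:
\begin{enumerate}
\item Put $\hat\theta_j=\hat\theta(N_{j-1})$, $\eta_j=t_j^{0.01}\lambda_{\min}(V_{N_{j-1}})^{-1/2}$ and $\tilde\theta=\tilde\theta_j=\snap(\hat\theta_j,\eta_j)$.
\item Choose $\zeta_j\in\R^K$ with $\zeta_{j-1}\le\zeta_j\le3t_j^{0.55}\one$.
\item Let $w_j$ be the least-norm maximizer of $\min_{x\in\tilde\X}D(w,x;\hat\theta_j)$ over $w\ge0$ with
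\[
\one^\top w=t_j,\qquad w_i=\zeta_{j,i}\ \ (i\in\tilde\Idle),\qquad
\|w-t_j\tilde p-t_j^{0.7}(\tilde q-\tilde p)\|_\infty\le t_j^{0.56}.
\]
If no $w$ is feasible, put $w_j=t_j\one/K$.
\item Put $N_j=\max\{N_{j-1},\lceil w_j\rceil,j\one\}$. Pull arms so that the counts follow the segment from $N_{j-1}$ to $N_j$, within $1$ in each coordinate.
\end{enumerate}
Stop at the first time $t\ge K$ at which some answer $I'$ satisfies
\[
\min_{x\in\X_{I'}}D\bigl(N(t),x;\hat\theta(N(t))\bigr)\ge\beta_t\triangleq L+\log(|\mathcal A|\,t^{K+2}),
\]
and return $I'$.
\end{algorithm}

We use three choices of the budget. The \emph{zero version} takes $\zeta_j=0$ and is anytime. The other two follow.

\paragraph{The confidence-aware version.}
Keep $\zeta_j=0$ until the first batch $j^*$ with $t_{j^*}\ge\sqrt L$ and $t_{j^*+3}\tilde F^*\ge L$. In that batch, choose $\zeta_{j^*}\in[0,t_{j^*}^{0.55}]^K$ to maximize the value of the program in step 3, or keep it zero if no choice is feasible. Do not change it afterwards.

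\paragraph{The controlled version.}
This version is anytime. Draw $\omega$ uniformly from $[0,1]$, and put $H_k=\exp((k+\omega)^2)$ for $k\ge1$. Let $j_k$ be the first index with $t_{j_k}\ge H_k$. After batch $j_k$, start \emph{controller $k$}. It fixes $\tilde\theta=\tilde\theta_{j_k+1}$, draws a fresh $\alpha$, and applies $\xi^{\tilde\theta,k}$ to the path
\begin{equation}\label{eq:input}
s\mapsto\tilde\Pi\tilde U^\top\sum_ia_i\bigl[X_i(N_{j_k,i}+s\tilde p_i)-X_i(N_{j_k,i})-s\tilde p_i\,a_i^\top\tilde\theta\bigr].
\end{equation}
Its clock in batch $j$ is the largest integer $s\ge0$ such that
\begin{equation}\label{eq:clock}
s\le\min\{t_{j-2}-t_{j_k},\,H_{k+1}\}\quad\text{and}\quad N_{j_k}+s\tilde p\le N_{j-1},
\end{equation}
or $0$ if there is none. The second condition ensures that the path has been observed up to $s$. Let $\zeta_j$ be the sum of the controllers' outputs at their clocks, each extended by zeros to $\R^K$. The clocks are nondecreasing and $H_{k+1}/H_k\ge e^3$, so the requirement in step 2 holds.

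\section{Second-Order Analysis}\label{sec:analysis}

All limits below are taken as $\delta\to0$.

\begin{theorem}[Optimal law]\label{thm:aware}
For every $\theta\in\Theta$, every family of $\delta$-correct algorithms satisfies
\[
\limsup\PP(Y_\delta\le y)\le\PP\bigl(g(B(1))\le y\bigr)\quad\text{for all }y\in\R,\qquad \liminf\E Y_\delta\ge\kappa .
\]
The confidence-aware version of Algorithm~\ref{alg} is $\delta$-correct. At every $\theta\in\Theta$, it satisfies $Y_\delta\Rightarrow g(B(1))$ and $\E Y_\delta\to\kappa$.
\end{theorem}

\begin{theorem}[Optimal anytime constant]\label{thm:anytime}
For every $\theta\in\Theta$, every anytime family of $\delta$-correct algorithms satisfies
\[
\limsup\E Y_\delta\ge\kany .
\]
The controlled version of Algorithm~\ref{alg} is $\delta$-correct and attains equality at every $\theta\in\Theta$.
\end{theorem}

\begin{theorem}[When anytime sampling is free]\label{thm:dichotomy}
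For $\theta\in\Theta$, the following are equivalent.
\begin{itemize}
\item[(a)] $\kany=\kappa$.
\item[(b)] Some anytime family of $\delta$-correct algorithms satisfies $Y_\delta\Rightarrow g(B(1))$.
\item[(c)] $\overline T{}'(\theta;h)=(T^*)'(\theta;h)$ for all $h\in\R^d$.
\end{itemize}
\end{theorem}

\begin{remark}[Smooth instances]
We have $2\kappa=\E[g(B(1))+g(-B(1))]$, and the integrand is nonnegative. By Lemma~\ref{lem:structure}(iv), $\kappa=0$ if and only if $T^*$ is differentiable at $\theta$, which holds almost everywhere. In that case $U\mu$ is constant on $\M$, and hence on $\Mb$, so (c) holds. The optimal limit of $(\tau-T^*L)/\sqrt L$ is then $\mathcal N(0,(T^*)^3\mu^\top\Sigma\mu)$ for any $\mu\in\M$.
\end{remark}

The lower bounds come from a pathwise inequality and a scaling limit. The upper bounds come from showing that Algorithm~\ref{alg} nearly reverses that inequality.

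\subsection{Lower Bounds}

\begin{lemma}[Evidence at the stopping time]\label{lem:lower}
For any family of $\delta$-correct algorithms, there are variables $R\ge0$ with $\E R\le C$ such that, on $\{\tau<\infty\}$,
\begin{equation}\label{eq:lower}
F^*\tau-L\ \ge\ f(Z_\tau,N(\tau))-R\ \ge\ g(Z_\tau)-R .
\end{equation}
Moreover, $\PP(Y_\delta\le y,\ \|Q_\tau/n-\Sigma\|>\varepsilon)\to0$ for all $y\in\R$ and $\varepsilon>0$.
\end{lemma}

\begin{proof}
By Assumption~\ref{as:poly}, each $\vartheta\notin\Theta_I$ is a limit of instances with other answers. The probability of stopping with answer $I$ is lower semicontinuous in the instance, so it is at most $\delta$ under $\vartheta$. The log-likelihood ratio of $\theta$ to $\vartheta$ at time $\tau$ is
\[
\ell(\vartheta)=\tfrac12\|\theta-\vartheta\|^2_{V_{N(\tau)}}+(\theta-\vartheta)^\top S(N(\tau)).
\]
By a change of measure, the event that the algorithm returns $I$ with $\ell(\vartheta)\le L-v$ has probability at most $e^{-v}$. The same bound holds for the event that it stops with $\ell(\vartheta)\le-v$. Splitting according to the answer gives
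\begin{equation}\label{eq:three}
\E[(L-\ell(\vartheta))_+;\ \tau<\infty]\le1+L\delta+1\le3 .
\end{equation}
Let $R=\max_{x\in\X_0}(L-\ell(\theta-u_x))_+$ on $\{\tau<\infty\}$, and $R=0$ otherwise. Note that $\ell(\theta-u_x)=N(\tau)^\top G_x+Z_{\tau,x}$. Averaging under $\mu\in\Mb$ gives $L-R\le F^*\tau-r(\mu)^\top N(\tau)+\mu^\top Z_\tau$. With Lemma~\ref{lem:f}(ii), this proves \eqref{eq:lower}.

On $\{Y_\delta\le y\}$ we have $\tau\le n+T^*y\sqrt n$, and Doob's inequality gives $\max_{t\le2n}\|S(N(t))\|=O_{\PP}(\sqrt n)$. By \eqref{eq:lower}, $\tau/n\to1$ in probability on this event. Next take a compact set $\mathcal K\subseteq\Delta_K$ disjoint from $\Popt$. By compactness, there are $\eta>0$ and finitely many $\vartheta\notin\Theta_I$ such that each $p'\in\mathcal K$ has $\frac12\|\theta-\vartheta\|^2_{V_{p'}}\le F^*-\eta$ for one of them. If $Y_\delta\le y$ and $N(\tau)/\tau\in\mathcal K$, then one of these $\vartheta$ has $\ell(\vartheta)\le L-\eta n+O_{\PP}(\sqrt n)$. By \eqref{eq:three}, the probability of this tends to zero. Thus $N(\tau)/n$ approaches $\Popt$ on $\{Y_\delta\le y\}$, and Lemma~\ref{lem:structure}(i) gives the last claim.
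\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:aware}]
Fix $\varepsilon>0$ and put $\Sigma_\varepsilon=\Sigma+\varepsilon\,\mathrm{Id}$. Let $\sigma$ be the largest $t\le\min\{\tau,2n\}$ with $Q_t\preceq n\Sigma_\varepsilon$. Since $Q$ is predictable and increasing, $\sigma$ is a stopping time. With an independent standard normal vector $\gamma$, set
\[
Z'=Z_\sigma+(n\Sigma_\varepsilon-Q_\sigma)^{1/2}\gamma .
\]
Optional stopping in \eqref{eq:mart} shows that $Z'$ has exactly the law $\mathcal N(0,n\Sigma_\varepsilon)$. On $\{Y_\delta\le y\}$, outside an event of vanishing probability, Lemma~\ref{lem:lower} gives $\sigma=\tau$ and
\[
g(Z'/\sqrt n)\le y+\varepsilon+\sqrt{2\varepsilon}\,\|\gamma\| .
\]
Letting $\delta\to0$ and then $\varepsilon\to0$ proves the first bound.

For the second, it suffices to consider a sequence along which $\E Y_\delta$ is bounded above. Then $\E\tau=O(n)$, so $\E\|Z_\tau\|^2=O(n)$. By \eqref{eq:lower}, the negative parts of $Y_\delta$ are uniformly integrable. Integrating the first bound and using Fatou's lemma gives $\liminf\E Y_\delta\ge\kappa$.
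\end{proof}

For an anytime family, all stopping times are defined on one sample path. Write $\tau[v]$ for the stopping time at level $\delta=e^{-F^*v}$.

\begin{lemma}[Scaling limit]\label{lem:limit}
Suppose that an anytime $\delta$-correct family has $Y_\delta$ tight as $\delta\to0$. Along some sequence $n\to\infty$, the variables
\[
n^{-1/2}\bigl(F^*(\tau[sn]-sn),\ Z_{\tau[sn]},\ N_\Idle(\tau[sn])\bigr),\qquad s\in\mathbb Q_{>0},
\]
converge jointly in law to $(Y(s),B(s),\xi(s))$, with $Y(s)\ge f(B(s),\xi(s))$. The pair $(B,\xi)$ extends to a Brownian motion and a control as in Definition~\ref{def:kappa}.
\end{lemma}

\begin{proof}
We have $\tau[sn]/n\to s$ in probability, so the second coordinate is tight by Doob's inequality. The third is tight by \eqref{eq:lower} and Lemma~\ref{lem:f}(i). A diagonal argument gives a joint limit, and \eqref{eq:lower} passes to it.

Fix rationals $0=s_0<s_1<\dots<s_l$. Put $\sigma_0=0$ and $\sigma_i=\min\{\max_{1\le i'\le i}\tau[s_{i'}n],\lceil2s_ln\rceil\}$. These are ordered stopping times, and $\sigma_i=\tau[s_in]$ with probability tending to one. Counts never decrease, so $\xi$ is nondecreasing. By Lemma~\ref{lem:lower}, $Q_{\sigma_i}/n\to s_i\Sigma$ in probability, and these matrices are uniformly bounded. Apply \eqref{eq:mart} with $\lambda/\sqrt n$ between $\sigma_{l-1}$ and $\sigma_l$, and multiply by any bounded continuous function of the variables at $s_1,\dots,s_{l-1}$. In the limit, $B(s_l)-B(s_{l-1})$ is independent of those variables and has law $\mathcal N(0,(s_l-s_{l-1})\Sigma)$. Extend $B$ by continuity, and extend $\xi$ to irrational times by left limits.
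\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:anytime}]
Suppose that $y=\limsup\E Y_\delta<\infty$. As above, the negative parts of $Y_\delta$ are bounded in mean, so $Y_\delta$ is tight. Since $\E\tau<\infty$, we have $\E Z_\tau=0$. Hence \eqref{eq:lower} gives
\[
\E f^\circ(Z_\tau,N(\tau))\le\E[F^*\tau-L]+C .
\]
Apply this at $\tau[sn]$ and pass to the limit in Lemma~\ref{lem:limit}. Because $f^\circ$ is nonnegative, continuous and homogeneous, Fatou's lemma gives $\E f^\circ(B(s),\xi(s))\le y\sqrt s$ for rational $s$, and then for all $s>0$. Thus $\kany\le y$.
\end{proof}

\subsection{Upper Bounds}

Let $\Good$ be the event on which
\begin{align}
\|\hat\theta(N)-\theta\|_{V_N}&\le\|N\|_1^{0.005}&&\text{for all count vectors }N\ge\one\text{ with }\|N\|_1\ge n^{0.3},\label{eq:good1}\\
|W_i(v)-W_i(v')|&\le n^{0.46}&&\text{for all }i\text{ and }v,v'\le2n\text{ with }|v-v'|\le n^{0.91}.\label{eq:good2}
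\end{align}
For fixed $N$, the square of the left side of \eqref{eq:good1} is $\chi^2_d$. There are at most $t^K$ count vectors $N\ge\one$ with total $t$. Union bounds and the reflection principle therefore give $\PP(\Good^c)\le C\exp(-n^{0.01}/C)$.

Define $J$ and $\lambda\in(0,1]$ by $n=(1-\lambda)t_{J-1}+\lambda t_J$, and write $Z=Z_{\lfloor n\rfloor}$.

\begin{proposition}[Rebalancing]\label{prop:steer}
For any choice of budgets in step 2, Algorithm~\ref{alg} is $\delta$-correct and $\E[\tau;\Good^c]\to0$. For small $\delta$, the following hold on $\Good$.
\begin{itemize}
\item[(i)] If $t_j\ge n^{0.4}$, then $\|\hat\theta_j-\theta\|<\eta_j\le Ct_j^{-0.49}$ and $N_j=t_jp+O(t_j^{0.7}+n^{0.4})$. Also $N(\lfloor n\rfloor)=np+O(n^{0.7})$ and $\|Z\|\le n^{0.51}$.
\item[(ii)] If $|j-J|\le4$, the program in step 3 with any budget $0\le\zeta\le3t_j^{0.55}\one$ has value $F^*t_j-f(Z,\zeta)+O(n^{0.46})$.
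\item[(iii)] $F^*\tau-L\le(1-\lambda)f(Z,\zeta_{J-1})+\lambda f(Z,\zeta_J)+O(n^{0.47})$.
\end{itemize}
\end{proposition}

By (i), $Q_{\lfloor n\rfloor}/n\to\Sigma$ in probability. Together with \eqref{eq:mart}, this gives
\begin{equation}\label{eq:clt}
Z/\sqrt n\Rightarrow B(1),\qquad\text{while}\qquad \E Z=0,\quad\E\|Z\|^2\le Cn .
\end{equation}

\begin{proof}[Proof of attainment in Theorem~\ref{thm:aware}]
Work on $\Good$. For $t_j\ge\sqrt L$, Proposition~\ref{prop:steer}(i) and Lemma~\ref{lem:snap} give $\tilde F^*=F^*+O(t_j^{-0.49})$. Batches near $J$ have length of order $n^{0.9}$, so $J-4\le j^*\le J-2$. The minimizer in Lemma~\ref{lem:f}(ii) at $z=Z$ has norm $O(n^{0.51})$, so it is an allowed budget in batch $j^*$. Proposition~\ref{prop:steer}(ii) then gives $f(Z,\zeta_{j^*})\le g(Z)+O(n^{0.46})$. Since $\zeta_{J-1}=\zeta_J=\zeta_{j^*}$, part (iii) gives
\[
Y_\delta\le g(Z/\sqrt n)+O(n^{-0.03})\qquad\text{on }\Good .
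\]
Combine this with \eqref{eq:clt}, the bound $\E[\tau;\Good^c]\to0$, and the lower bounds already proved.
\end{proof}

\begin{proof}[Proof of attainment in Theorem~\ref{thm:anytime}]
By \eqref{eq:clt}, $\E[Z;\Good]\to0$. In view of Proposition~\ref{prop:steer}, it suffices to show that, for $j\in\{J-1,J\}$,
\begin{equation}\label{eq:goal}
\E[f^\circ(Z,\zeta_j);\Good]\le(\kany+o(1))\sqrt n .
\end{equation}
We condition on $\omega$ until the last step; all estimates are uniform in $\omega$. Let $k$ satisfy $H_k\le n<H_{k+1}$. For large $l$ we have $H_{l+1}\le H_l^{1.01}$, so $H_k\ge n^{0.99}$. Controllers with index above $k$ have clock zero in batch $j$.

\emph{Step 1: the inputs are nearly Brownian.}
Take $l\le k$ with $H_l\ge n^{0.4}$. Let $\Good_l$ be the event that $\|\hat\theta_{j_l+1}-\theta\|<\eta_{j_l+1}\le CH_l^{-0.49}$. It contains $\Good$ and is determined when batch $j_l$ ends. Condition on the history at that time. The unread increments of the $W_i$ are independent of this history, so
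\[
W(s)=\tilde V^{-1/2}\sum_ia_i\bigl[W_i(N_{j_l,i}+s\tilde p_i)-W_i(N_{j_l,i})\bigr]
\]
is a standard Brownian motion. Thus $\tilde B=\tilde U^\top\tilde V^{1/2}W$ has covariance $\tilde\Sigma$. On $\Good_l$, Lemma~\ref{lem:snap}(ii) shows that the input \eqref{eq:input} equals
\[
\tilde\Pi\tilde U^\top\tilde V^{1/2}\bigl(W(s)+s\tilde V^{1/2}e\bigr),\qquad\|e\|\le CH_l^{-0.98}.
\]
On $[0,H_{l+1}]$, the $\chi^2$-divergence of this path from the path with $e=0$ is at most $\exp(CH_{l+1}H_l^{-1.96})-1\le H_l^{-0.9}$. Consider a function of $\alpha$ and the input whose $L^2$ norm is $O(H_{l+1}^{0.55})$ when $e=0$. By the Cauchy--Schwarz inequality, the drift changes its expectation by $O(H_{l+1}^{0.55}H_l^{-0.45})=O(\sqrt{H_l})$. Hence both bounds of Lemma~\ref{lem:control} hold for the actual input at each fixed $s\le H_{l+1}$, up to an added $O(\sqrt{H_l})$.

\emph{Step 2: earlier controllers contribute little.}
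If $l<k$ and $H_l\ge n^{0.4}$, the output of controller $l$ is at most its value at $s=\lfloor H_{l+1}\rfloor$. By Step 1, its expected norm on $\Good$ is $O(\sqrt{H_{l+1}})$. Controllers with $H_l<n^{0.4}$ contribute $O(n^{0.23})$ in total, because each coordinate of their outputs is at most $H_{l+1}^{0.55}$. The $H_l$ grow at least geometrically and $f^\circ$ is Lipschitz. Removing all controllers $l<k$ from $\zeta_j$ therefore changes the left side of \eqref{eq:goal} by $O(\sqrt{H_k})$.

\emph{Step 3: the current controller is nearly optimal.}
Put $s=t_{j-2}-t_{j_k}\le n$. If $s\le0$, then the clock is zero and $H_k\ge n/2$. The remaining expectation is then at most $C\E\|Z\|=O(\sqrt{H_k})$. Suppose that $s>0$. On $\Good$, Proposition~\ref{prop:steer}(i) gives
\[
N_{j_k}+s\tilde p=t_{j-2}\,p+O(n^{0.7}),\qquad N_{j-1}=t_{j-1}\,p+O(n^{0.7}).
\]
Since $\tilde p$ and $p$ have the same support, \eqref{eq:clock} shows that the clock equals $s$. The counts $N_{j_k}+s\tilde p$ and $N(\lfloor n\rfloor)$ differ by $O(n^{0.9})$. Also $\E\|S(N_{j_k})\|^2\le CH_k$, because batch $j_k$ ends by time $Kt_{j_k}$. Using \eqref{eq:good2} and $\tilde U=U+O(H_k^{-0.49})$, we obtain
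\[
\E[\|Z-\tilde B(s)\|;\Good]=O(\sqrt{H_k}).
\]
The input at time $s$ differs from $\tilde\Pi\tilde B(s)$ by $O(nH_k^{-0.98})$. By Lemma~\ref{lem:snap}(i), $f^\circ(z,\xi)$ and $\tilde f^\circ(z,\xi)$ differ by at most $CH_k^{-0.49}(\|z\|+\|\xi\|)$. At a cost $O(\sqrt{H_k})$, we may therefore replace $f^\circ$ by $\tilde f^\circ$ and $Z$ by the input at time $s$. Since $\tilde f^\circ\ge0$, we may then enlarge $\Good$ to $\Good_k$. Step 1 and Lemma~\ref{lem:control} now give
\[
\E[f^\circ(Z,\zeta_j);\Good\mid\omega]\le(\kany+o(1))\sqrt n+C\sqrt{H_k}.
\]

\emph{Step 4: averaging over $\omega$.}
The variable $\omega'=\sqrt{\log n}-k-\omega$ is uniform on $[0,1)$, and $\log(n/H_k)\ge\omega'\sqrt{\log n}$. Thus $\E\sqrt{H_k/n}\le2/\sqrt{\log n}$, which proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

By Lemma~\ref{lem:structure}(iv), condition (c) says that $f(z,0)=g(z)$ on the range of $U^\top$. This range is the support of $B(1)$. If (c) holds, the zero control gives (a). For the zero version of Algorithm~\ref{alg}, Proposition~\ref{prop:steer}(iii), \eqref{eq:clt} and the lower bound of Theorem~\ref{thm:aware} then give (b).

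Conversely, each of (a) and (b) yields a sequence of controls $\xi^m$ such that
\begin{equation}\label{eq:tight}
f(B(t),\xi^m(t))-g(B(t))\to0\quad\text{in probability, for }t=1,2 .
\end{equation}
Under (a), take a minimizing sequence; the differences are nonnegative and their means tend to zero. Under (b), take the control of Lemma~\ref{lem:limit} for every $m$. There $Y(t)\ge f(B(t),\xi(t))\ge g(B(t))$, and the outer terms have the same law, so they are equal almost surely.

By Lemma~\ref{lem:f}, $f(z,\xi)-g(z)\ge\|\xi\|/C-C\|z\|$. Since $\xi^m(1)\le\xi^m(2)$, the case $t=2$ of \eqref{eq:tight} gives, for every $\varepsilon>0$,
\[
\PP\bigl(\|\xi^m(1)\|>\varepsilon,\ \|B(2)\|\le\varepsilon/(2C^2)\bigr)\to0 .
\]
The increment $B(2)-B(1)$ is independent of $(B(1),\xi^m(1))$ and has the same support as $B(1)$. When $B(1)$ lies in a fixed bounded set, the conditional probability of $\|B(2)\|\le\varepsilon/(2C^2)$ is therefore bounded away from zero. It follows that $\xi^m(1)\to0$ in probability. The case $t=1$ of \eqref{eq:tight} now gives $f(B(1),0)=g(B(1))$ almost surely, and (c) follows by continuity. \qed

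\section{Proofs}\label{sec:proofs}

The classical facts used here are stated in Appendix~\ref{app}.

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
(i) An essential scenario $x$ has $D(p,x)=F^*$ for every $p\in\Popt$. Take $p,p'\in\Popt$, and let $u$ be the minimizer $u_x$ at their midpoint, which lies in $\Popt$. The numbers $\frac12\|u\|^2_{V_p}$ and $\frac12\|u\|^2_{V_{p'}}$ are at least $F^*$, and their average is $F^*$. Hence $u_x(p)=u=u_x(p')$. By \eqref{eq:D}, $V_pu_x=2F^*c_x/m_x$, and the claims follow.

(ii) Fix $p\in\Popt$. Extend $G$ by the columns $\nabla D(p,x)$ to all scenarios in $\X(p)=\{x:D(p,x)=F^*\}$. Homogeneity gives $p^\top G_x=F^*$. By the first-order conditions, $(p,\mu)$ is an equilibrium if and only if $\mu$ is supported on $\X(p)$ and $G\mu\le F^*\one$. This describes $\M$. Since $p^\top r(\mu)=0$, the allocation $p$ vanishes on $\Idle$. Averaging one strategy for each idle arm gives $\mu^\circ$. For $\mu\in\Mb$, the point $\mu^\circ+\varepsilon(\mu-\mu^\circ)$ lies in $\M$ for small $\varepsilon>0$, so the affine hulls agree.

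(iii) The matrix game with the extended $G$ has value $F^*$, and its minimizer's optimal set is $\M$. Apply strict complementarity.

(iv) For $\vartheta\in\Theta_I$, put $y_x(\vartheta)=m_x^2/(c_x^\top\vartheta-b_x)^2$. Homogeneity and Lagrangian duality give
\begin{align*}
T^*(\vartheta)&=\min\{\one^\top N:\ N\ge0,\ D(N,x)\ge y_x(\vartheta)\text{ for all }x\}\\
&=\max\Bigl\{\lambda^\top y(\vartheta):\ \lambda\ge0,\ \sum_x\lambda_xD(p',x)\le1\text{ for all }p'\in\Delta_K\Bigr\}.
\end{align*}
The last feasible set is compact and does not depend on $\vartheta$, so $T^*$ is locally Lipschitz. At $\vartheta=\theta$, the set of maximizers is $T^*\M$, and $\nabla y_x(\theta)=-2c_x/m_x=-T^*V_pu_x$ for $x\in\X_0$. Danskin's theorem gives the formula. When only working arms are allowed, $p$ remains optimal. The skeptic's optimal set consists of those $\mu$ on $\X(p)$ with $(G\mu)_i\le F^*$ for working $i$. Averaging these inequalities under $q$ and using (iii) identifies this set with $\Mb$. The same argument then applies to $\overline T$.
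\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:f}]
For (i), note that $\mu-\mu^\circ$ lies in the range of $\Pi$ for all $\mu\in\Mb$, and take $\mu=\mu^\circ$ for the lower bound. Since $\M=\{\mu\in\Mb:r(\mu)\ge0\}$, the equality in (ii) is linear programming duality. The norm bound follows from (i).

For (iii), if $\one^\top v=0$, the objective equals $\min_{\mu\in\Delta_{\X_0}}(\mu^\top z-r(\mu)^\top v)$. We have $q^\top r(\mu)=0$ and $q_\Idle=0$. Adding a multiple of $q$ to $v$ thus changes neither this expression nor $v_\Idle$, and the constraint $\one^\top v=0$ can be dropped. The working coordinates of $v$ are then free multipliers for the equations defining $\Mb$, so duality gives the value $-f(z,\xi)$. The maximizers solve a linear system with a fixed matrix and a right side of size $O(\|z\|+\|\xi\|)$. Hoffman's bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:snap}]
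Extend $\Psi$ by a constant outside $\Theta$, and take the closed sets $E_{-1}\subseteq\dots\subseteq E_d$ of Appendix~\ref{app}. Fix a dense sequence in each nonempty $E_l$. Given $(\vartheta,\eta)$, let $l$ be the least index for which $E_l$ meets the open ball of radius $\eta$ about $\vartheta$. Return the first point of its sequence that lies in the ball. If that point is outside $\Theta$, return a fixed instance instead.

Let $\theta\in E_l\setminus E_{l-1}$, and suppose that $2\eta$ is less than the distance from $\theta$ to $E_{l-1}\cup\Theta_I^c$. Then $\tilde\theta$ lies on the same manifold $E_l\setminus E_{l-1}$, within $2\eta$ of $\theta$. Since $\Psi$ is $C^2$ on this manifold, (i) follows.

Let $h$ be tangent to the manifold at $\tilde\theta$. The function $T^*$ is locally Lipschitz and differentiable along the manifold, so $(T^*)'(\tilde\theta;h)=-(T^*)'(\tilde\theta;-h)$. By Lemma~\ref{lem:structure}(iv), $\mu^\top\tilde U^\top\tilde Vh$ is constant over $\mu\in\tilde\M$. That is, $\tilde\Pi\tilde U^\top\tilde Vh=0$. Since the manifold is $C^2$, the vector $\theta-\tilde\theta$ is a tangent vector plus $O(\eta^2)$, which proves (ii).
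\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:control}]
Take a control for $\tilde\theta$ whose cost is at most $\kany(\tilde\theta)+1/k$. Replace each $\xi(t)$ by its conditional expectation given the whole path $\tilde\Pi\tilde B$. This preserves monotonicity. By independence of increments, the new $\xi(t)$ depends only on the path up to $t$. By Jensen's inequality and Lemma~\ref{lem:f}(i), the cost does not increase. At integer times, choose nonnegative Borel versions with $\xi(0)=0$, and take running maxima so that monotonicity holds for every path. Lemma~\ref{lem:f}(i) gives $\E\|\xi(s)\|\le C\sqrt s$, uniformly for $\Psi(\tilde\theta)$ near $\Psi(\theta)$.

Set $\xi^{\tilde\theta,k}(s)=\min\{\xi(s),s^\alpha\one\}$. Since $\tilde f^\circ\ge0$, this truncation adds at most
\[
C\,\E\bigl[\|\tilde B(s)\|+s^\alpha;\ \|\xi(s)\|>s^\alpha\bigr]
\]
to the cost. The event has probability at most $Cs^{-0.01}$, so the first term is $O(s^{0.495})$. For $s\ge2$ and fixed $v\ge0$, integration over $\alpha$ gives $\E[s^\alpha;\,s^\alpha<v]\le25v/\log s$. The second term is therefore $O(\sqrt s/\log s)$. The cases $s\le1$ are immediate.

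For the last claim, write $B=\Sigma^{1/2}W$ and $\tilde B=\tilde\Sigma^{1/2}W$ for one standard Brownian motion $W$. A nearly optimal control for $\theta$, projected as above, is also a control for $\tilde B$. Since $\E\|\xi(t)\|\le C\sqrt t$, its normalized cost changes by $o(1)$, uniformly in $t$, as $\Psi(\tilde\theta)\to\Psi(\theta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:steer}]
\emph{Correctness.}
For each wrong answer $I'$, fix $x\in\X_{I'}$ with $c_x^\top\theta\le b_x$. Returning $I'$ at time $t$ with counts $N$ requires $c_x^\top(\hat\theta(N)-\theta)/\|c_x\|_{V_N^{-1}}\ge\sqrt{2\beta_t}$. For fixed $N$, the left side is standard normal, so this has probability at most $e^{-\beta_t}/2$. Summing over $I'$, $N$ and $t$ gives at most $\delta\sum_t1/(2t^2)<\delta$.

\emph{The exceptional event.}
We always have $t_j\le\|N_j\|_1\le Kt_j$ and $N_j\ge j\one$. Hence $N(t)\ge t^{0.1}\one/C$ for $t\ge K$. If $\|\hat\theta(N(t))-\theta\|_{V_{N(t)}}\le t^{0.005}$ and $t$ is large, the statistic of the correct answer is at least $t^{0.1}/C$. This exceeds $\beta_t$ when $t\ge L^{11}$ and $\delta$ is small. For such $t$, we get $\PP(\tau>t)\le C\exp(-t^{0.01}/C)$. Thus $\E\tau^2=O(L^{22})$, and the Cauchy--Schwarz inequality gives $\E[\tau;\Good^c]\to0$.

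\emph{The counts.}
Work on $\Good$. If $t_{j-1}\ge n^{0.3}$, then \eqref{eq:good1} gives $\|\hat\theta_j-\theta\|<\eta_j\le Ct_j^{-0.04}$, so Lemma~\ref{lem:snap} applies. The program is feasible: start from $t_j\tilde p+t_j^{0.7}(\tilde q-\tilde p)$, add the idle coordinates of $\zeta_j$, and subtract their sum times $\tilde q$. Therefore $w_j/t_j=p+o(1)$. By Assumption~\ref{as:inv}, $\lambda_{\min}(V_{N_j})\ge t_j/C$, and so $\eta_{j+1}\le Ct_j^{-0.49}$. For $t_j\ge n^{0.4}$, it follows that
\begin{equation}\label{eq:w}
w_j=(t_j-t_j^{0.7})\,p+t_j^{0.7}q+O(t_j^{0.56}).
\end{equation}
The increments of $t_j^{0.7}$ have order $t_j^{0.6}$, so the working coordinates of $w_j$ increase with $j$. The idle coordinates equal those of $\zeta_j$ and are nondecreasing. All earlier targets are at most $n^{0.4}\one$. Hence $N_j=w_j+O(n^{0.4}+j)$.

Let $w(\cdot)$ interpolate linearly between the values $w(t_j)=w_j$. Near $n$, it is nondecreasing and has $\one^\top w(t)=t$, so it is Lipschitz. Step 4 of the algorithm gives
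\begin{equation}\label{eq:track}
N(t)=w(t)+O(n^{0.4})\qquad\text{for }n/2\le t\le2n .
\end{equation}
Together with \eqref{eq:good1} and \eqref{eq:w}, this proves (i).

\emph{A local expansion.}
Let $N=np+O(n^{0.9})$ be a count vector. By \eqref{eq:good1} and \eqref{eq:good2},
\[
nV_p(\hat\theta(N)-\theta)=S(N(\lfloor n\rfloor))+O(n^{0.46}),\qquad\hat\theta(N)-\theta=O(n^{-0.49}).
\]
Let $w=tp+h(q-p)+O(n^{0.56})$, where $t=n+O(n^{0.9})$ and $n^{0.7}/2\le h\le2n^{0.7}$. Taylor's theorem and homogeneity give $D(w,x)=w^\top\nabla D(p,x)+O(n^{0.4})$. Also,
\[
D(w,x;\hat\theta(N))=D(w,x)\bigl(1+c_x^\top(\hat\theta(N)-\theta)/m_x\bigr)^2 .
\]
For essential $x$, use $u_x=2F^*V_p^{-1}c_x/m_x$. For the other scenarios, use either $D(p,x)>F^*$ or Lemma~\ref{lem:structure}(iii). We obtain
\begin{equation}\label{eq:expand}
\begin{aligned}
D(w,x;\hat\theta(N))&=w^\top G_x+Z_x+O(n^{0.46})&&(x\in\X_0),\\
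D(w,x;\hat\theta(N))&\ge F^*t+n^{0.7}/C&&(x\in\X\setminus\X_0).
\end{aligned}
\end{equation}

\emph{The program.}
Let $|j-J|\le4$. A feasible point has the form $w=t_jp+t_j^{0.7}(q-p)+v$, with $\one^\top v=0$, $v_\Idle=\zeta_\Idle$ and $v=O(n^{0.56})$. For essential $x$, we have $w^\top G_x=F^*t_j+v^\top G_x$. The maximizer $v$ in Lemma~\ref{lem:f}(iii) has norm $O(n^{0.55})$. It gives a feasible point, because the center of the box in step 3 is estimated to within $O(n^{0.51})$ and its working coordinates are at least $n^{0.7}/C$. Now \eqref{eq:expand} and Lemma~\ref{lem:f}(iii) prove (ii). They also show that, for $x\in\X_0$,
\[
w_j^\top G_x+Z_x\ge F^*t_j-f(Z,\zeta_j)-O(n^{0.46}).
\]

\emph{The stopping time.}
Let $\Lambda(\cdot)$ interpolate linearly between the values $\Lambda(t_j)=f(Z,\zeta_j)$. On $[t_{J-2},t_{J+1}]$, it has size $O(n^{0.55})$ and slope $O(n^{-0.35})$. Interpolate the last inequality and apply \eqref{eq:track} and \eqref{eq:expand}. At all integer times $t$ in this interval,
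\[
\min_{x\in\X}D\bigl(N(t),x;\hat\theta(N(t))\bigr)\ge F^*t-\Lambda(t)-O(n^{0.46}).
\]
At $t=\lceil n+T^*\Lambda(n)+n^{0.47}\rceil$ we have $\Lambda(t)=\Lambda(n)+O(n^{0.2})$. The right side is then at least $L+F^*n^{0.47}/2\ge\beta_t$. Hence $\tau\le t$, which is (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
By Example~\ref{ex:one}, $\X_0=\Idle=\{3,4\}$. The sets $\M$ and $\Mb$ are $|s|\le\rho$ and $|s|\le1$, respectively. We have $u_3=(1,1)/3$, $u_4=(1,-1)/3$ and $V_p=\operatorname{diag}(1/3,2/3)$. Thus $\mu^\top B=W^0/\sqrt{27}+s\sigma W$, where $\sigma^2=2/27$ and $W^0,W$ are independent standard Brownian motions. This gives $\kappa=\sigma\rho\sqrt{2/\pi}$. Also, $(T^*)^{3/2}\sigma=12\sqrt3$.

Put $X=W-\nu(\xi_3-\xi_4)/\sigma$ and $A=\nu(\xi_3+\xi_4)/\sigma$. Maximizing over $|s|\le1$ gives $\E f(B,\xi)=\sigma\,\E[|X|+\rho A]$. By Theorems~\ref{thm:aware} and~\ref{thm:anytime}, it remains to prove that
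\begin{equation}\label{eq:follower}
\inf_\xi\sup_{t>0}\ t^{-1/2}\,\E[|X(t)|+\rho A(t)]=v_\rho\triangleq(1-\rho)y_\rho .
\end{equation}
Let $\varphi$ be the standard normal density. Define an even function $\psi$ with $\psi(0)=0$ by
\[
\psi'(y)=\frac2{\varphi(y)}\int_0^y(v_\rho-z)\varphi(z)\,dz\quad(0\le y\le y_\rho),\qquad\psi'(y)=2\rho\quad(y>y_\rho).
\]
The equation for $y_\rho$ says exactly that $\psi'(y_\rho)=2\rho$. On $[0,y_\rho]$ we have $\psi''=y\psi'+2(v_\rho-y)$, which vanishes at $y_\rho$. Hence $\psi$ is $C^2$. On the same interval, $\varphi\psi'$ rises from $0$ and then falls to a positive value. The function $\varphi\,(2\rho-\psi')$ has derivative $2(1-\rho)(y-y_\rho)\varphi\le0$ and vanishes at $y_\rho$. Therefore, on $\R$,
\[
|\psi'|\le2\rho,\qquad\tfrac12\psi''(y)-\tfrac12y\psi'(y)+|y|\ge v_\rho,
\]
with equality in the second relation for $|y|\le y_\rho$.

Take a control of finite cost. Passing to right limits does not increase the cost, by Fatou's lemma. It\^o's formula for $\psi(X(t)/\sqrt t)$ gives
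\[
\E\psi\Bigl(\frac{X(T)}{\sqrt T}\Bigr)-\E\psi(X(1))\ \ge\ \E\int_1^T\Bigl(v_\rho-\frac{|X(t)|}{\sqrt t}\Bigr)\frac{dt}t-2\rho\,\E\int_{(1,T]}\frac{dA(t)}{\sqrt t}.
\]
Integrate the last term by parts. All boundary terms are bounded in $T$ because the cost is finite. Hence
\begin{equation}\label{eq:avg}
\liminf_{T\to\infty}\frac1{\log T}\int_1^T\frac{\E[|X(t)|+\rho A(t)]}{\sqrt t}\,\frac{dt}t\ \ge\ v_\rho,
\end{equation}
which proves the lower bound in \eqref{eq:follower}.

For attainment, take the stationary Ornstein--Uhlenbeck process $\Xi(u)$, $u\in\R$, reflected at $\pm y_\rho$. It solves $d\Xi=-\frac12\Xi\,du+dW'-d\ell_3+d\ell_4$, where $\ell_3$ grows only at $y_\rho$ and $\ell_4$ only at $-y_\rho$. Put
\[
W(t)=\int_{-\infty}^{\log t}e^{u/2}\,dW'(u),\qquad\xi_i(t)=\frac\sigma\nu\int_{-\infty}^{\log t}e^{u/2}\,d\ell_i(u)\quad(i=3,4).
\]
Then $W$ is a standard Brownian motion, $\xi$ is a control, and $X(t)=\sqrt t\,\Xi(\log t)$. By stationarity, the normalized cost is finite and constant in $t$. Equality holds in the It\^o inequality and hence in \eqref{eq:avg}, so this constant is $v_\rho$.

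Finally, $\E|\gamma+y|=\E|\gamma|\,(1+y^2/2+O(y^4))$ as $y\to0$. Hence $y_\rho\sim\sqrt{2\rho}$, which gives the stated ratio.
\end{proof}

\section{Conclusion}

The value of the pure-exploration game gives the leading term of the sample complexity, and its equilibrium set gives the next. With $\delta$ known, the best limit law is a Gaussian maximum over the skeptic's optimal strategies. For anytime rules, the best expected cost solves a singular control problem. The two constants differ exactly when idle arms affect the directional derivatives of $T^*$.

Several questions remain. Our algorithms establish attainability but are not designed to be practical, since they use a stratification of the parameter space and, in the controlled version, nearly optimal Brownian controls. It would be useful to know the second-order cost of FWSP itself, and whether a simple modification reaches $\kany$. The gap occurs on a null set of instances, and we have not described how it fades at distance $L^{-1/2}$ from that set. Our results also leave open non-Gaussian rewards, singular optimal designs and nonconvex answer regions.

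\appendix
\section{Auxiliary Facts}\label{app}

\paragraph{Strict complementarity \citep{gt}.}
A matrix game $\max_q\min_\mu q^\top G\mu$ with value $v$ has an optimal $q$ with two properties. First, $q_i>0$ exactly when $(G\mu)_i=v$ for every optimal $\mu$. Second, $(G^\top q)_x>v$ exactly when $\mu_x=0$ for every optimal $\mu$.

\paragraph{Hoffman's bound \citep{hoffman}.}
For each matrix $A$ there is a constant $C_A$ such that every feasible system $Av\le b$ has a solution with $\|v\|\le C_A\|b\|$.

\paragraph{Danskin's theorem.}
If $\mathcal K$ is compact and $y$ is $C^1$, the derivative of $\vartheta\mapsto\max_{\lambda\in\mathcal K}\lambda^\top y(\vartheta)$ in direction $h$ is the maximum of $\lambda^\top y'(\vartheta)h$ over the maximizers $\lambda$ at $\vartheta$.

\paragraph{Semialgebraic maps \citep[Section~4]{vdm}.}
Sets defined by quantified polynomial inequalities are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. For every semialgebraic map $\Psi$ on $\R^d$, there are closed sets $\varnothing=E_{-1}\subseteq E_0\subseteq\dots\subseteq E_d=\R^d$ such that each $E_l\setminus E_{l-1}$ is empty or an $l$-dimensional $C^2$ submanifold on which $\Psi$ is $C^2$. One takes $E_l$ to be the union of the strata of dimension at most $l$ in a $C^2$ stratification adapted to $\Psi$.

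\paragraph{The Cameron--Martin formula.}
For a standard Brownian motion $W$ on $[0,T]$ and a vector $b$, the $\chi^2$-divergence of the law of $s\mapsto W(s)+sb$ from the law of $W$ is $\exp(T\|b\|^2)-1$.

\end{document}
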